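# THE EXACT LIMIT OF STOCHASTIC MOMENTUM: OPTIMAL MINIBATCH GRADIENT METHODS FOR NOISELESS GAUSSIAN LEAST SQUARES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly how fast a high-dimensional least squares problem can be solved from minibatch gradients. The inputs and the solution are Gaussian, the labels are noiseless, and the Hessian is randomly rotated. Each round uses a fresh minibatch of prescheduled size $b$ proportional to the dimension $d$, and $d\to\infty$ first. The algorithm may be nonlinear and may use unlimited memory.

For a Marchenko–Pastur spectrum of ratio $c<1$, we find the smallest mean squared error after every number of rounds, with any fixed number of parallel gradient queries per round. The optimal rate is $(d+cb)/(d+b)$, and it is attained by momentum with remote gradient observation at distance $d/b$. For every spectrum that is bounded away from zero and satisfies a mild regularity condition, we give a variational formula for the optimal asymptotic cost in rounds and samples, with one query per round.

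We also find the worst-case complexity over all noiseless minibatch least squares problems with condition number $\kappa$ and statistical condition number $\tilde\kappa$. When $1\ll\tilde\kappa\ll\kappa$, it is $(\frac12+o(1))\sqrt{\kappa\tilde\kappa}\log(1/\varepsilon)$ rounds as $\varepsilon\to0$.

## 1 INTRODUCTION AND RELATED WORK

Momentum is a standard way to shorten training. With exact gradients, its limits on quadratic problems are known. Chebyshev iteration and the heavy ball method (Polyak, 1964) attain the optimal worst-case rate (Nemirovsky, 1992). The best rate for a given spectral set is the value of a Green function (Driscoll et al., 1998). Pedregosa & Scieur (2020) derive the average-case optimal method for the Marchenko–Pastur law, and Scieur & Pedregosa (2020) show that such methods converge to heavy ball.

Sampling noise changes the picture. Heavy ball and Nesterov momentum can lose their advantage at small batch sizes (Kidambi et al., 2018). ASGD restores acceleration, with rate $\exp(-T/(9\sqrt{\kappa\tilde\kappa}))$ (Jain et al., 2018). Liu & Belkin (2020) obtain $(1-1/\sqrt{\kappa\tilde\kappa})^T$ for minibatches.

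The NAMSG paper (Anonymous) rewrites ASGD as CNAG, a heavy ball method that observes the gradient at an adjustable distance ahead of the iterate. The same recursion is known as quasi-hyperbolic momentum (Ma & Yarats, 2019). That paper chooses the distance by inspecting plots of convergence speed and noise. It leaves open which distance is right, and whether another use of the same gradients would be faster.

Later work analyzes particular families of methods. Paquette & Paquette (2021) obtain exact high-dimensional loss recursions and accelerate with dimension-adjusted momentum. Yarotsky (2025) identifies stationary methods with contours in the complex plane and writes their noise as a contour integral. Morwani et al. (2026) prove lower bounds, up to constants, for constant-coefficient heavy ball and ASGD. Wan & Fang (2026) treat a class of momentum methods with low-rank preconditioners.

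In this paper, we optimize over all algorithms that see the data through minibatch gradients. The first two results concern the noiseless, rotation-invariant Gaussian model of Section 2, with batch sizes proportional to $d\to\infty$.

- **Theorem 1** gives the exact optimal error at every horizon for Marchenko–Pastur spectra. Up to a scalar normalization, the optimal method at constant batch size is CNAG with observation distance $d/b$.
- **Theorem 2** gives the exact asymptotic cost for every regular spectrum, with one query per round. It extends the Green function rate to stochastic gradients.
- **Theorem 3** concerns the worst case over input distributions and batch sizes, with noiseless labels. When $1\ll\tilde\kappa\ll\kappa$, it doubles the exponent of Liu & Belkin and shows that no algorithm improves it further.

We borrow several ideas. The reduction to Krylov-type methods by rotation invariance follows the approach of Nemirovsky (1992) and Chewi et al. (2023). Celentano et al. (2020) prove exact high-dimensional lower bounds for full-batch first-order methods. The noise functional in Theorem 2 is Yarotsky's integral, taken over contours that may be disconnected. The potential in Theorem 3 modifies that of Jain et al. by subtracting a strong convexity term, as in the triple momentum method (Van Scoy et al., 2018).

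## 2 THE OPTIMAL SCHEME

We write $\|x\|_M^2=x^\top Mx$ and use $\|\cdot\|_F$ for the Frobenius norm. Rounds are numbered $t=0,\dots,T-1$. Round $t$ draws $b_t$ fresh independent inputs $\xi$ with $\mathbb E\xi\xi^\top=H$ and labels $\xi^\top x^*$. The minibatch gradient of the squared loss is

$$\nabla f_t(x)=A_t(x-x^*),\qquad A_t=\frac1{b_t}\sum_{i=1}^{b_t}\xi_{t,i}\xi_{t,i}^\top. \tag{1}$$

A **$q$-query algorithm** chooses $q$ points at the start of each round and receives (1) at these points. After $T$ rounds it outputs $\hat x$. Its choices are arbitrary measurable, possibly randomized, functions of the earlier answers. SGD, ADAM, AMSGRAD and NAMSG are 1-query algorithms.

**The Gaussian model.** We fix $T$ and $q$, let $d\to\infty$, and assume the following.

1. $H$ has Haar-distributed eigenvectors. Its eigenvalues are deterministic and lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges to a law $\nu$.
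2. Given $H$, the inputs are $N(0,H)$, and independently $x^*\sim N(0,H^{-\sigma})$ with $\sigma\in\{0,1\}$.
3. The batch sizes are prescheduled, and $b_t/d\to\gamma_t\in(0,\infty)$.

For $\sigma=0$ the solution is isotropic. For $\sigma=1$ every eigen-direction carries the same expected initial loss. The algorithm may know the eigenvalues, $\sigma$ and the schedule. The optimal relative error is

$$\mathcal E_q(\gamma_0,\dots,\gamma_{T-1})=\lim_{d\to\infty}\ \inf_{q\text{-query algorithms}}\frac{\mathbb E\|\hat x-x^*\|^2}{\mathbb E\|x^*\|^2}. \tag{2}$$

Proposition 1 shows that the limit exists.

In terms of its observation points $x_t$, with $g_t=\nabla f_t(x_t)$, $x_0=0$ and $m_{-1}=0$, CNAG is

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-\alpha\big(m_t+\eta(m_t-m_{t-1})\big). \tag{3}$$

Here $\eta$ is the observation distance. The step also equals $-\alpha((1-\mu)m_t+\mu g_t)$, where $\mu=\eta(1-\beta)/\beta$ is the observation factor. Heavy ball has $\eta=0$, and Nesterov momentum has $\eta=\beta$.

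For $0<c<1$, the Marchenko–Pastur law $\nu_c$ has density

$$\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi c\lambda}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\sqrt c)^2.$$

It has mean 1 and is the limiting spectrum of Wishart matrices. Algorithm 1 is our method for this law.

**Algorithm 1** Relaxed heavy ball

**Input:** ratio $c$, prior exponent $\sigma$, batch sizes $b_t$

Set $X_0=\bar X_0=0\in\mathbb R^d$, $N_0=1$ and $\bar N_0=\sigma$. For $t=0,\dots,T-1$, compute

$$\begin{aligned}
a_t&=b_t/(b_t+d),& g_t&=\nabla f_t(X_t/N_t),\\
X_{t+1}&=X_t+a_t\big(c(X_t-\bar X_t)-N_tg_t\big),&\bar X_{t+1}&=\bar X_t+a_t(X_t-\bar X_t),\\
N_{t+1}&=N_t+a_tc(N_t-\bar N_t),&\bar N_{t+1}&=\bar N_t+a_t(N_t-\bar N_t).
\end{aligned}$$

**Output:** $X_T/N_T$

The method stores two vectors. Each round moves them a fraction $a_t$ of the way along a heavy ball step. For $\sigma=1$ we have $N_t\equiv1$, and with a constant batch size the method is exactly CNAG (Appendix A.5).

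## 3 AN ANALYSIS OF GRADIENT CORRELATIONS IN HIGH DIMENSION

In this section we replace the optimization process by a deterministic dynamic system. Write $\langle f\rangle=\int f\,d\nu$ and $e_0=-x^*$. For a set of rounds $I=\{i_1<\dots<i_k\}$, put $A_I=A_{i_k}\cdots A_{i_1}$, and call $A_Ie_0$ a *word*. The empty word is $e_0$.

Gaussian inputs satisfy, for symmetric $M$,

$$\mathbb E[A_tMA_t\mid H]=(1+1/b_t)HMH+\operatorname{tr}(HM)H/b_t. \tag{4}$$

Let $y,y'$ be fixed linear combinations of words. By (4), $\mathbb E[yy'^\top\mid H]$ is a Laurent polynomial in $H$ whose coefficients converge as $d\to\infty$. Denote the limit by $[y,y'](\lambda)$. Then $[e_0,e_0]=\lambda^{-\sigma}$. If $y,y'$ involve only rounds before $t$, then

$$[A_ty,y']=\lambda[y,y'],\qquad [A_ty,A_ty']=\lambda^2[y,y']+\frac{\lambda}{\gamma_t}\big\langle\lambda[y,y']\big\rangle. \tag{5}$$

The limit of $\mathbb E[y^\top y']/d$ is $(y,y'):=\langle[y,y']\rangle$.

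A *linear method* is an algorithm whose query points and output are linear combinations of earlier answers, with fixed scalar coefficients. Its error $\hat x-x^*$ is $e_0$ plus a combination of nonempty words.

**Proposition 1.** In the Gaussian model, the limit (2) exists. It equals the infimum of $(e,e)/(e_0,e_0)$ over the errors $e$ of $q$-query linear methods.

For one query per round, consider the slightly more general recursion

$$y_t=\iota_te_0+\sum_{s<t}h_{ts}A_sy_s,\qquad 0\le t\le T. \tag{6}$$

The errors of linear methods correspond to $\iota=\mathbf 1$. With $h$ the strictly lower triangular matrix of coefficients, define

$$p(\lambda)=(I-\lambda h)^{-1}\iota,\qquad G(\lambda)=(I-\lambda h)^{-1}h,\qquad K_{ts}=\langle\lambda^2G_{ts}^2\rangle.$$

Then $y_t=p_t(H)e_0+\sum_{s<t}G_{ts}(H)(A_s-H)y_s$. These terms are uncorrelated given $H$. Hence (5) shows that the losses $\ell_t=\langle\lambda[y_t,y_t]\rangle$ satisfy

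$$\ell_t=\langle\lambda^{1-\sigma}p_t^2\rangle+\sum_{s<t}K_{ts}\,\ell_s/\gamma_s. \tag{7}$$

Recursions of this type appear in Paquette & Paquette (2021) and Yarotsky (2025). We will optimize (7) over all $h$ and all schedules.

## 4 CONVERGENCE ANALYSIS

We first solve the Marchenko–Pastur case at every horizon.

**Theorem 1.** Consider the Gaussian model with $\nu=\nu_c$ and $0<c<1$. Let

$$\Theta=\prod_{t<T}\frac{1+c\gamma_t}{1+\gamma_t}.$$

For every $T$, every schedule and every $q\ge1$,

$$\mathcal E_q=\frac{(1-c)\Theta}{1-c\Theta}\quad(\sigma=0),\qquad\qquad\mathcal E_q=\Theta\quad(\sigma=1). \tag{8}$$

Algorithm 1 attains (8) with one query per round.

The proof shows that, in the limit, the error of Algorithm 1 is orthogonal to all $2^T-1$ nonempty words. Thus a two-vector recursion performs an exact projection onto a space of exponential dimension. It plays the role that conjugate gradients plays for a single matrix.

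**Corollary 1.** In Theorem 1, let $\sigma=1$ and let the batch size $b$ be the same in every round. Then CNAG with

$$\eta=\frac db,\qquad\beta=\frac{d+cb}{d+b},\qquad\alpha=\frac{b}{(1-c)(d+b)} \tag{9}$$

is optimal at every horizon, with limiting relative error $\beta^T$. Conversely, every CNAG with $\alpha>0$ and $\beta,\mu\in(0,1)$ is optimal in this sense for $c=\beta(1-\mu)$ and $b/d\to1/\eta$, with the Hessian multiplied by a suitable constant.

We turn to general spectra. Call $\nu$ *regular* if its support is a finite union of closed intervals and points, and there are $c_0,m>0$ such that $\nu([\lambda-u,\lambda+u])\ge c_0u^m$ for all $\lambda\in\operatorname{supp}\nu$ and $0<u<1$. This includes $\nu_c$ and all finitely supported laws.

Charge $\omega>0$ for each round and $1/d$ for each sample. The optimal cost of accuracy $\varepsilon$ is

$$\mathcal C_\omega(\varepsilon)=\inf\Big\{\sum_{t<T}(\omega+\gamma_t):\ \mathcal E_1(\gamma_0,\dots,\gamma_{T-1})\le\varepsilon\Big\},$$

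where the infimum is over $T$ and the schedule. Call a real polynomial $P$ *admissible* if $\max_{\operatorname{supp}\nu}|P|<1<|P(0)|$. Define

$$r(z)=\int\frac{\lambda^2\,d\nu(\lambda)}{|z-\lambda|^2},\qquad\mathcal N(P)=\frac1{2\pi}\int_0^{2\pi}\sum_{z\in\mathbb C:\,P(z)=e^{i\phi}}r(z)\,d\phi,$$

with roots counted by multiplicity.

**Theorem 2.** In the Gaussian model with regular $\nu$, for every $\omega>0$,

$$\lim_{\varepsilon\to0}\frac{\mathcal C_\omega(\varepsilon)}{\log(1/\varepsilon)}=\inf_{P\text{ admissible}}\frac{\omega\deg P+\mathcal N(P)}{2\log|P(0)|}. \tag{10}$$

The formula has a geometric meaning. The set $\{|P|\le1\}$ surrounds the spectrum and excludes the origin. Its Green function at 0 is $\log|P(0)|/\deg P$, which gives the progress per round. The average of $r$ under its equilibrium measure is $\mathcal N(P)/\deg P$, which gives the mean batch ratio needed for that progress. Varying $\omega$ traces the optimal tradeoff between serial time and samples. The methods that approach (10) use knowledge of $\nu$ and may store all past gradients.

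Finally, we consider the worst case. Fix $\lambda_0>0$. Let $\mathcal P(\kappa,\tilde\kappa)$ contain all noiseless problems (1), of any dimension, input distribution and constant batch size, such that

$$H\succeq\lambda_0I,\qquad\mathbb E[A_t^2]\preceq\kappa\lambda_0H,\qquad\mathbb E[A_tH^{-1}A_t]\preceq\tilde\kappa H. \tag{11}$$

For $b=1$, these are the conditions of Jain et al. (2018). Fix $q\ge1$, and define

$$\mathcal R_T=\inf_{q\text{-query algorithms}}\ \sup_{\mathcal P(\kappa,\tilde\kappa),\ x^*\ne0}\frac{\mathbb E\|\hat x-x^*\|^2}{\|x^*\|^2}.$$

**Theorem 3.** Let $\tilde\kappa>1$, $\kappa>\tilde\kappa+3$ and $\rho=(\tilde\kappa/\kappa)^{1/4}$. For every $T$,

$$\left(1-\frac{\sqrt{1+3/\tilde\kappa}}{\sqrt{\kappa\tilde\kappa}}\right)^{2T}\le\mathcal R_T\le\frac{34}{\rho}\left(1-\frac{(1+\rho)^{-3}}{\sqrt{\kappa\tilde\kappa}}\right)^{2T}. \tag{12}$$

The upper bound holds whenever $1\le\tilde\kappa\le\kappa$. It is attained by a 1-query recursion of CNAG form with constant coefficients.

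Letting $\varepsilon\to0$, and then $\tilde\kappa\to\infty$ and $\kappa/\tilde\kappa\to\infty$, the minimax number of rounds is $(\frac12+o(1))\sqrt{\kappa\tilde\kappa}\log(1/\varepsilon)$. The upper bound covers every batch size, including $b=1$. The hard instances have $b$ proportional to $d$. All proofs are in the appendix.

## 5 EXAMPLES

The numbers in this section are evaluations of (9), in the setting of Corollary 1.

### 5.1 THE OPTIMAL HYPER-PARAMETERS

The optimal observation factor is $\mu=(1-c)d/(d+cb)$. For $c=0.81$, the limiting spectrum has condition number 361, and the optimal values are as follows.

| $b/d$ | $\eta$ | $\mu$ | $\beta$ (also the rate) | $\alpha$ |
|---|---|---|---|---|
| 0.01 | 100 | 0.188 | 0.9981 | 0.052 |
| 0.1 | 10 | 0.176 | 0.9827 | 0.478 |
| 1 | 1 | 0.105 | 0.9050 | 2.63 |
| 10 | 0.1 | 0.021 | 0.8273 | 4.78 |

As $b/d\to\infty$, the method becomes Polyak's heavy ball. The defaults $\beta=0.999$ and $\mu=0.1$ of the NAMSG paper are optimal for $d/b=99.9$ and a condition number of about 1400.

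### 5.2 THE CRITICAL BATCH SIZE

Measure time by $S=1/(1-\beta)$ and samples by $E=bS$. Then

$$S=\frac{1+d/b}{1-c},\qquad\Big(\frac S{S_{\min}}-1\Big)\Big(\frac E{E_{\min}}-1\Big)=1,$$

where $S_{\min}=1/(1-c)$ and $E_{\min}=d/(1-c)$. McCandlish et al. (2018) proposed this hyperbola as a model of training. Here it holds for the best possible algorithm, and the critical batch size is $d$ for every $c$.

## 6 CONCLUSIONS AND DISCUSSIONS

In the high-dimensional Gaussian model, remote gradient observation is the optimal use of minibatch gradients for Marchenko–Pastur spectra. The right distance is $d/b$, independently of the conditioning. For other regular spectra, (10) gives the exact asymptotic cost with one query per round. The CNAG form also attains the sharp worst-case constant when $1\ll\tilde\kappa\ll\kappa$.

The lower bounds concern gradient access to large fresh minibatches. They do not cover access to individual samples or sequential reuse of a minibatch. Some such restriction is necessary: two gradients of a single Gaussian sample reveal it up to sign, and $d$ samples determine $x^*$. The model has no preferred coordinates, so it says nothing against diagonal preconditioning on axis-aligned problems. Label noise remains open, as does the analogue of (10) for $q>1$.

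## REFERENCES

Anonymous. NAMSG: An efficient method for training neural networks. Manuscript under double-blind review.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

T. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40(3), 1998.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

C. Liu and M. Belkin. Accelerating SGD with momentum for over-parameterized learning. *ICLR*, 2020.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

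S. McCandlish, J. Kaplan, D. Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2), 1992.

C. Paquette and E. Paquette. Dynamics of stochastic momentum methods on large-scale, quadratic models. *NeurIPS*, 2021.

F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5), 1964.

D. Scieur and F. Pedregosa. Universal asymptotic optimality of Polyak momentum. *ICML*, 2020.

B. Van Scoy, R. Freeman, and K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2(1), 2018.

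H. Wan and C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

The coefficients of Algorithm 1 converge, so we may take $a_t=\gamma_t/(1+\gamma_t)$. Put $y_t=X_t-N_tx^*$ and $\bar y_t=\bar X_t-\bar N_tx^*$. Then $(y_0,\bar y_0)=(e_0,\sigma e_0)$ and

$$y_{t+1}=y_t+a_t\big(c(y_t-\bar y_t)-A_ty_t\big),\qquad\bar y_{t+1}=\bar y_t+a_t(y_t-\bar y_t). \tag{A1}$$

The error of the output is $y_T/N_T$.

Define the heavy ball matrix, its relaxation, and its orbit:

$$B=\begin{bmatrix}1+c-\lambda&-c\\1&0\end{bmatrix},\qquad B_t=(1-a_t)I+a_tB,\qquad v_k=B^k\begin{bmatrix}1\\1\end{bmatrix}=\begin{bmatrix}V_k\\V_{k-1}\end{bmatrix}.$$

Direct computation and the Cayley–Hamilton theorem give

$$v_0-v_1=(\lambda,0)^\top,\qquad\lambda v_k=(1+c)v_k-v_{k+1}-cv_{k-1}\quad(k\ge1). \tag{A2}$$

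Let $\mathcal U$ be the real span of $\{v_k/\lambda:k\ge0\}$, and let $\mathcal V$ be the real span of $\{v_k:k\ge1\}$. Both spaces are invariant under $B_t$. By (A2), $\mathcal V\subset\mathcal U$.

Fix a set of rounds $I$. Let $w_t=A_{I\cap[0,t)}e_0$ and $F_t=([y_t,w_t],[\bar y_t,w_t])^\top$. We have $F_0=v_0/\lambda$ if $\sigma=1$, and $F_0=(v_0-v_1)/\lambda$ if $\sigma=0$. In both cases $F_0\in\mathcal U$. From (5) and (A1),

$$F_{t+1}=\begin{cases}B_tF_t,&t\notin I,\\[2pt]\lambda B_tF_t-\dfrac{a_t}{\gamma_t}\langle\lambda F_{t,1}\rangle\,(v_0-v_1),&t\in I,\end{cases} \tag{A3}$$

where $F_{t,1}$ is the first coordinate.

Suppose that $t\in I$ and $F_t\in\mathcal U$, and write $\lambda F_t=\sum_{k\ge0}f_kv_k$. Lemma A1 gives $\langle\lambda F_{t,1}\rangle=f_0$. Since $a_t/\gamma_t=1-a_t$,

$$F_{t+1}=\sum_{k\ge0}f_k\big((1-a_t)v_k+a_tv_{k+1}\big)-(1-a_t)f_0(v_0-v_1).$$

The coefficient of $v_0$ cancels, so $F_{t+1}\in\mathcal V$.

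It follows that $F_T\in\mathcal V$ whenever $I\ne\emptyset$. Lemma A1 then yields

$$(y_T,A_Ie_0)=\langle F_{T,1}\rangle=0\qquad(I\ne\emptyset). \tag{A4}$$

The error of every linear method differs from $y_T/N_T$ by a combination of nonempty words. By (A4) and the Pythagorean theorem, $y_T/N_T$ has the smallest norm among these errors. Proposition 1 shows that Algorithm 1 attains $\mathcal E_q$.

It remains to compute the value. By Lemma A1, applying $B$ to any $F\in\mathcal U$ multiplies the integral of its first coordinate by $c$. Taking $I=\emptyset$ in (A3), we obtain

$$(y_T,e_0)=\prod_{t<T}(1-a_t+ca_t)\,(e_0,e_0)=\Theta\,(e_0,e_0).$$

By (A4), $(y_T,y_T)=N_T(y_T,e_0)$. Hence $\mathcal E_q=\Theta/N_T$.

If $\sigma=1$, then $N_T=1$. If $\sigma=0$, the scalar recursion preserves $N_t-c\bar N_t=1$ and gives $N_T-\bar N_T=\Theta$. Thus $N_T=(1-c\Theta)/(1-c)$, which proves (8). ∎

The proof used the following classical identities.

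**Lemma A1.** For $\nu=\nu_c$ and $k\ge0$, we have $\langle V_k\rangle=\mathbf 1_{\{k=0\}}$ and $\langle V_k/\lambda\rangle=c^k/(1-c)$.

*Proof.* Substitute $\lambda=1+c-2\sqrt c\cos\phi$ with $\phi\in[0,\pi]$. Then

$$d\nu_c=\frac{2\sin^2\phi}{\pi\lambda}\,d\phi,\qquad V_k=c^{k/2}\,\frac{\sin(k+1)\phi-\sqrt c\sin k\phi}{\sin\phi},\qquad\frac{\sin\phi}\lambda=\sum_{j\ge0}c^{j/2}\sin(j+1)\phi.$$

Orthogonality of the sines proves the first identity.

Put $M_k=\langle V_k/\lambda\rangle$. The recurrence for $V_k$ gives $M_{k+1}-M_k=c(M_k-M_{k-1})-\mathbf 1_{\{k=0\}}$, with $M_{-1}=M_0$. Hence $M_{k+1}-M_k=-c^k$. Since $|V_k|\le(2k+1)c^{k/2}$ on the support, $M_k\to0$. The second identity follows. ∎

### A.2 PROOF OF THEOREM 2

Let $\tau$ be the right side of (10). It is finite, because an admissible polynomial of degree one exists. Fix $\delta\in(0,1)$. The ratio $\ell_T/(y_T,y_T)$ is bounded above and below by positive constants, so we may measure accuracy by $\ell_T$. Constants $C$ may depend on $\nu,\omega,\delta$, and in the upper bound also on $P$.

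**Upper bound.** Let $P$ be admissible, of degree $n$. The quotient in (10) is continuous when $P$ is multiplied by a constant near 1. We may therefore assume that $P'$ has no zero on $\{|P|=1\}$.

Let $T=kn$, and let $z_1,\dots,z_T$ be the roots of $P^k=1$. They are distinct and closed under conjugation. Thus $T^{-1}\sum_jf(z_j)\overline{g(z_j)}$ is a real inner product on real polynomials of degree below $T$. Let $p_0,\dots,p_{T-1}$ be its orthonormal polynomials, and put $p_T=P^k$. Write $p=(p_0,\dots,p_T)^\top$.

The $T\times T$ matrix with entries $p_t(z_j)/\sqrt T$, $t<T$, is unitary. Hence

$$\|p(z_j)\|^2=T+1. \tag{A5}$$

For $\lambda\in\operatorname{supp}\nu$, the Lagrange polynomials of the nodes satisfy

$$|L_j(\lambda)|=\frac{|P(\lambda)^k-1|}{k\,|P'(z_j)|\,|\lambda-z_j|}\le\frac Ck.$$

Interpolation and unitarity then give, uniformly in $k$,

$$\|p(\lambda)\|^2=T\sum_j|L_j(\lambda)|^2+P(\lambda)^{2k}\le C. \tag{A6}$$

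Set $\iota=p(0)$. Since $\deg p_t=t$, we can define $h$ by

$$\frac{p_t(z)-p_t(0)}z=\sum_{s<t}h_{ts}p_s(z).$$

Then $p(z)=(I-zh)^{-1}\iota$, as in Section 3. The resolvent identity gives $p(z)-p(\lambda)=(z-\lambda)G(\lambda)p(z)$. The last column of $G$ is zero. Applying Parseval's identity to each row, and then (A5) and (A6), we obtain on the support

$$\|G(\lambda)\|_F^2=\frac1T\sum_j\frac{\|p(z_j)-p(\lambda)\|^2}{|z_j-\lambda|^2}\le\Big(1+\frac C{\sqrt T}\Big)\sum_j\frac1{|z_j-\lambda|^2}. \tag{A7}$$

Choose the batch ratios $\gamma_s=(1+\delta)\sum_{t>s}K_{ts}$. They are positive, because $G_{s+1,s}=h_{s+1,s}\ne0$. By (A7) and convergence of Riemann sums, as $k\to\infty$,

$$\sum_s\gamma_s\le(1+\delta+o(1))\sum_jr(z_j)=(1+\delta+o(1))\,k\,\mathcal N(P).$$

Summing (7) over $t$ and using (A6) gives $\sum_t\ell_t\le C+(1+\delta)^{-1}\sum_t\ell_t$. Hence $\ell_T\le C$.

If some $\iota_t$ vanish, perturb them slightly. The bound on $\ell_T$ persists by continuity. The vectors $y_t/\iota_t$ are then the errors of a linear method. Since $\iota_T=P(0)^k$,

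$$\mathcal E_1\le C|P(0)|^{-2k},\qquad\text{at cost at most }k\big(\omega n+(1+\delta+o(1))\mathcal N(P)\big).$$

Take $k=\lceil\log(C/\varepsilon)/(2\log|P(0)|)\rceil$. Let $\varepsilon\to0$, then $\delta\to0$, and take the infimum over $P$. This shows that the upper limit in (10) is at most $\tau$.

**Lower bound.** Consider a schedule with $\mathcal E_1\le\varepsilon$. By the upper bound, it suffices to treat costs at most $C\log(1/\varepsilon)$. Since $\omega>0$, this gives $T\le C\log(1/\varepsilon)$. Proposition 1 provides a recursion (6) with $\iota=\mathbf 1$ and $\ell_T\le C\varepsilon$.

For a small $\vartheta>0$, define positive weights backwards in time:

$$w_T=1,\qquad w_s=\vartheta+\gamma_s^{-1}\sum_{t>s}K_{ts}w_t\quad(s<T).$$

Put $W=\operatorname{diag}(\sqrt{w_t})$ and $\tilde G=WGW^{-1}$. Then

$$\big\langle\lambda^2\|\tilde G\|_F^2\big\rangle=\sum_{s<T}\frac1{w_s}\sum_{t>s}K_{ts}w_t\le\sum_{s<T}\gamma_s. \tag{A8}$$

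Multiply (7) by $w_t$ and sum over $t$. For $\vartheta$ small enough, this gives

$$\big\langle\lambda^{1-\sigma}\|Wp\|^2\big\rangle=\ell_T+\vartheta\sum_{s<T}\ell_s\le C\varepsilon.$$

By Lemma A2, $\|Wp(\lambda)\|\le\delta\varrho$ on the support, where $\varrho^2=CT^{2m}\varepsilon$.

Define $P=p_T/\varrho$. Then $|P|\le\delta$ on the support, and $P(0)=1/\varrho$. So $P$ is admissible for small $\varepsilon$, and

$$\deg P\le T,\qquad2\log|P(0)|=(1-o(1))\log(1/\varepsilon). \tag{A9}$$

We now bound $\mathcal N(P)$. Fix $|\zeta|=1$. Let $u$ be the last coordinate vector of $\mathbb R^{T+1}$, and put

$$M(z)=I-zh-\frac{\mathbf 1u^\top}{\varrho\zeta}.$$

The matrix determinant lemma gives $\det M(z)=1-P(z)/\zeta$. Thus $M(\lambda)$ is invertible for $\lambda$ in the support, and

$$M(z)=M(\lambda)\big(I-(z-\lambda)M(\lambda)^{-1}h\big).$$

Taking determinants shows that the nonzero eigenvalues of $M(\lambda)^{-1}h$ are the numbers $1/(z-\lambda)$ with $P(z)=\zeta$, counted with multiplicity.

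By the Sherman–Morrison formula and $w_T=1$,

$$WM(\lambda)^{-1}hW^{-1}=\Big(I+\frac{Wp(\lambda)\,u^\top}{\varrho\zeta-p_T(\lambda)}\Big)\tilde G(\lambda).$$

The first factor has operator norm at most $1+\delta/(1-\delta)=(1-\delta)^{-1}$. Schur's inequality states that the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Therefore

$$\sum_{P(z)=\zeta}\frac1{|z-\lambda|^2}\le\frac{\|\tilde G(\lambda)\|_F^2}{(1-\delta)^2}.$$

Integrate against $\lambda^2d\nu$, use (A8), and average over $\zeta$. We obtain $\mathcal N(P)\le(1-\delta)^{-2}\sum_s\gamma_s$. Together with (A9),

$$\sum_{t<T}(\omega+\gamma_t)\ge(1-\delta)^2\big(\omega\deg P+\mathcal N(P)\big)\ge(1-\delta)^2(1-o(1))\,\tau\log(1/\varepsilon).$$

Letting $\varepsilon\to0$ and then $\delta\to0$ proves (10). ∎

**Lemma A2.** Let $\nu$ be regular and $T\ge1$. Every nonnegative polynomial $f$ of degree at most $2T$ satisfies $\max_{\operatorname{supp}\nu}f\le CT^{2m}\langle f\rangle$.

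*Proof.* Let the maximum be attained at $\lambda_1$. If $\lambda_1$ is isolated in the support, it is one of finitely many atoms, and the claim follows. Otherwise Markov's polynomial inequality gives $|f'|\le CT^2f(\lambda_1)$ on the interval containing $\lambda_1$. Hence $f\ge f(\lambda_1)/2$ at all support points within distance $1/(CT^2)$ of $\lambda_1$. These points have mass at least $1/(CT^{2m})$. ∎

### A.3 PROOF OF THEOREM 3

Rescaling the inputs changes $\lambda_0$ without changing $\mathcal R_T$. We choose a convenient scale in each part.

**Lower bound.** Take $\lambda_0=(\tilde\kappa+3)/\kappa<1$ and $c=(1-\sqrt{\lambda_0})^2$. Use the Gaussian model with $\sigma=1$ and a constant ratio $\gamma>1/(\tilde\kappa-1)$. Place the eigenvalues at quantiles of $\nu_c$, so that they lie in $[\lambda_0,4]$. Given $H$, (4) yields

$$\mathbb E[A_t^2]\preceq\big(4+\gamma^{-1}+o(1)\big)H,\qquad\mathbb E[A_tH^{-1}A_t]=\big(1+\gamma^{-1}+o(1)\big)H.$$

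For large $d$, every realization of $H$ therefore satisfies (11).

A worst-case guarantee can be averaged over $H$ and $x^*$, so $\mathcal R_T\ge\mathcal E_q$. Apply Theorem 1 and let $\gamma\downarrow1/(\tilde\kappa-1)$. Since $1-c=2\sqrt{\lambda_0}-\lambda_0$,

$$\mathcal R_T\ge\Big(1-\frac{2\sqrt{\lambda_0}-\lambda_0}{\tilde\kappa}\Big)^T\ge\Big(1-\frac{\sqrt{\lambda_0}}{\tilde\kappa}\Big)^{2T}.$$

This is the left side of (12).

**Upper bound.** Set

$$a=\frac1{\tilde\kappa},\quad\delta=\frac{\rho^2}{(1+\rho)^3},\quad\theta=1-a\delta,\quad k=1+a\rho^3,\quad\chi=\frac{k(\rho^3+\delta)}\theta,\quad\psi=\delta\chi.$$

Starting from $y_0=z_0=0$, run the following recursion and output $y_T$:

$$\begin{aligned}
x_t&=\tfrac\theta k\,y_t+\big(1-\tfrac\theta k\big)z_t,& s_t&=\nabla f_t(x_t)/(\kappa\lambda_0),\\
y_{t+1}&=x_t-s_t,& z_{t+1}&=\theta z_t+(1-\theta)x_t-s_t/\chi.
\end{aligned}\tag{A10}$$

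Take $\lambda_0=\rho^4$, so that $\kappa\lambda_0=1/a$.

We first bound the constants. We have $k\le1+\rho$ and $\theta\ge1-\delta$. Also $\rho^3+\delta\le\rho^2(1+\rho)(1-\delta)$, because $(1+\rho)^{-3}+\rho^2(1+\rho)^{-2}\le1$. Consequently,

$$\chi\le\rho^2(1+\rho)^2,\qquad\psi\le\frac{\rho^4}{1+\rho},\qquad J:=I-\psi H^{-1}\succeq\frac\rho{1+\rho}I,\qquad\psi I\preceq\rho^3J. \tag{A11}$$

Put $e=x_t-x^*$, $u=y_t-x^*$ and $v=\chi(z_t-x^*)$. Define the potential

$$\Phi_t=\|u\|_J^2+\|v\|_{H^{-1}}^2.$$

The next values of $u$ and $v$ are $e-s_t$ and $w-s_t$, where $w=\theta v+a\psi e$. Conditionally on the past, (11) gives

$$\mathbb Es_t=aHe,\qquad\mathbb E\|s_t\|^2\le a\|e\|_H^2,\qquad\mathbb E\|s_t\|^2_{H^{-1}}\le a\|e\|_H^2.$$

Expand $\Phi_{t+1}$ and discard the term $-\psi\,\mathbb E\|s_t\|^2_{H^{-1}}$. The multiples of $\|e\|_H^2$ cancel, and we obtain

$$\begin{aligned}
\mathbb E\Phi_{t+1}&\le\|e\|_J^2+2a\psi\|e\|^2-2a\,w^\top e+\|w\|_{H^{-1}}^2\\
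&=\|e\|_J^2+2a\psi\|e\|^2-2a\theta\,v^\top Je+\theta^2\|v\|_{H^{-1}}^2-a^2\psi\big(\|e\|^2+\|e\|_J^2\big)\\
&\le k^2\|e\|_J^2-2a\theta\,v^\top Je+\theta^2\|v\|_{H^{-1}}^2\\
&\le\big\|ke-\tfrac{a\theta}kv\big\|_J^2+\theta^2\|v\|_{H^{-1}}^2.
\end{aligned}$$

The third line uses (A11), and the fourth completes the square.

The definition of $\chi$ gives $a\theta\chi/k=k-\theta$. Hence $ke-(a\theta/k)v=\theta u$ by (A10), and so $\mathbb E\Phi_{t+1}\le\theta^2\Phi_t$.

Finally, (A11) gives $\Phi_0\le(1+\chi^2/\rho^4)\|x^*\|^2\le17\|x^*\|^2$ and $\Phi_T\ge\frac\rho2\|y_T-x^*\|^2$. Since $a\delta=(1+\rho)^{-3}/\sqrt{\kappa\tilde\kappa}$, the right side of (12) follows. Appendix A.5 puts (A10) in CNAG form. ∎

### A.4 PROOF OF PROPOSITION 1

Linear methods are algorithms, and their errors converge by (4). It remains to prove the lower bound, uniformly over algorithms. By conditioning on the internal randomness, we may assume that the algorithm is deterministic. Let $d>2qT$.

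The law of the instance $\mathcal I=(H,x^*,A_0,\dots,A_{T-1})$ is invariant under simultaneous orthogonal changes of coordinates. We define lists of vectors $D_t$ with spans $S_t$, starting from the empty list. In round $t$, choose an orthonormal $q$-frame $U_t\perp S_t$ such that all queries lie in $S_t+\operatorname{span}U_t$. This choice is a measurable function of $D_t$. Append $U_t$ and the answers to obtain $D_{t+1}$. Let $\mathcal O_t$ be the group of orthogonal maps that fix $S_t$ pointwise.

**Step 1: given $D_t$, the law of $\mathcal I$ is invariant under $\mathcal O_t$.** We use induction, and condition on $D_t$. The subgroup $\mathcal O'\subset\mathcal O_t$ that also fixes $U_t$ preserves the law of $\mathcal I$. It fixes the queries, so the answers satisfy $Y(Q\mathcal I)=QY(\mathcal I)$ for $Q\in\mathcal O'$.

Represent $\mathcal I$ as $Q\mathcal I'$, where $\mathcal I'$ is a copy of $\mathcal I$ and $Q$ is independent and Haar on $\mathcal O'$. Given $\mathcal I'$ and the answers $QY(\mathcal I')$, the matrix $Q$ is uniform on a coset $\mathcal O_{t+1}Q_0$. This proves the claim.

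In particular, $\mathbb E[x^*\mid D_T]\in S_T$. Replacing the output by this posterior mean cannot increase the error, so we assume $\hat x\in S_T$.

**Step 2: new directions act like independent Gaussian vectors.** Let $R$ be an independent Haar orthogonal matrix. Given $\mathcal I$, let $Q$ be Haar on $\mathcal O_t$, independently of $R$. By Step 1,

$$(R\mathcal I,\,RD_t,\,RU_t)\overset{\text{law}}=(RQ\mathcal I,\,RD_t,\,RU_t)=(R'\mathcal I,\,R'D_t,\,R'Q^{-1}U_t).$$

Here $R'=RQ$ is Haar and independent of $(\mathcal I,Q)$. Therefore, given $(R\mathcal I,RD_t)$, the frame $RU_t$ is uniform in $(RS_t)^\perp$.

A uniform frame also arises by projecting a standard Gaussian $d\times q$ matrix onto $(RS_t)^\perp$ and applying Gram–Schmidt. Using fresh randomness, draw such a matrix $Z_t$ from its conditional law given that this procedure returns $RU_t$. The earlier matrices $Z_s$ depend only on $RD_t$ and on earlier fresh randomness. Hence $Z_0,\dots,Z_{T-1}$ are independent standard Gaussian matrices, independent of $R\mathcal I$. Call their columns *seeds*.

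We now drop $R$ from the notation. Every query, and the output, is a linear combination of seeds and earlier answers, with random coefficients. Expanding the answers gives

$$\hat x-x^*=\sum_Ic_IA_Ie_0+\sum_{\text{seeds }z}\sum_Ic_{I,z}A_Iz. \tag{A12}$$

The first sum is obtained by keeping the coefficients and setting the seeds to zero. So in every realization, $(c_I)$ is the coefficient vector of some $q$-query linear method.

**Step 3: the Gram matrix has a nondegenerate limit.** Let $\Gamma_d$ be the Gram matrix of the vectors $A_Iu/\sqrt d$, where $u$ is $e_0$ or a seed. Its size is fixed, and its law does not depend on the algorithm. Its mean converges to a block diagonal matrix $\Gamma$, with one block for each $u$. The blocks are computed by (5), with $\sigma=0$ for the seeds.

Given $H$, write $A_t=H^{1/2}\Xi_t\Xi_t^\top H^{1/2}/b_t$ and $e_0=H^{-\sigma/2}z'$, where $\Xi_t$ and $z'$ are standard Gaussian. Each entry of $\Gamma_d$ is a polynomial in independent Gaussian variables. By the product rule, the norm of its gradient is at most $d^{-1/2}$ times a fixed polynomial in $\|\Xi_t\|_{\rm op}/\sqrt d$, $\|z'\|/\sqrt d$ and the normalized seed norms. These quantities have bounded moments. The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, gives variance $O(1/d)$. Thus $\Gamma_d\to\Gamma$ in probability.

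To see that $\Gamma\succ0$, let $y,y'$ be combinations of vectors in one block that use only rounds before $t$. By (5),

$$(y+A_ty',\,y+A_ty')=\lim_d\frac{\mathbb E\|y+Hy'\|^2}d+\frac{\langle\lambda\rangle}{\gamma_t}\big\langle\lambda[y',y']\big\rangle.$$

The spectrum is bounded away from zero. So if the left side vanishes, then $(y',y')=0$, and then $(y,y)=0$. By induction on $t$, all coefficients vanish.

**Step 4: conclusion.** For each $\delta>0$, we have $\Gamma_d\succeq(1-\delta)\Gamma$ with probability tending to 1. On this event, (A12) and the block structure of $\Gamma$ give

$$\|\hat x-x^*\|^2/d\ge(1-\delta)\inf_e\,(e,e),$$

where $e$ ranges over the errors of $q$-query linear methods. Take expectations, let $d\to\infty$, and then let $\delta\to0$. ∎

### A.5 EQUIVALENCE WITH CNAG AND PROOF OF COROLLARY 1

In Algorithm 1, let $\sigma=1$ and $a_t=a$. Then $x_t=X_t$. The difference $v_t=X_t-\bar X_t$ satisfies

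$$v_{t+1}=\beta v_t-ag_t,\qquad\beta=1-a(1-c).$$

Hence $v_{t+1}=-m_t/(1-c)$, with $m_t$ as in (3). Moreover,

$$x_{t+1}-x_t=v_{t+1}-(1-a)v_t=-\frac a{1-c}\Big(m_t+\frac{1-a}a(m_t-m_{t-1})\Big).$$

For $a=b/(b+d)$, this is (3) with the parameters (9). Theorem 1 gives the first claim of the corollary.

Conversely, given $\beta,\mu\in(0,1)$, take $c=\beta(1-\mu)$ and $a=(1-\beta)/(1-c)$. These values reproduce $\beta$ and $\eta=\mu\beta/(1-\beta)$. Multiplying the Hessian by a constant divides the optimal $\alpha$ by that constant, so every $\alpha>0$ occurs. ∎

For the recursion (A10), put $\tilde m_t=y_{t+1}-x_{t+1}$. Substitution gives

$$\tilde m_t=\frac{\theta^2}k\,\tilde m_{t-1}+\Big(1-\frac\theta k\Big)\Big(\frac1\chi-1\Big)s_t,\qquad x_{t+1}=x_t-\tilde m_t-s_t.$$

This is the one-buffer form of CNAG, equation (6) of the NAMSG paper, with constant coefficients.
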